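# Write-Once Memory: The Ghost of Writes Past

Claude

*Autonomous unpublished manuscript*

> *"The first write was permanent, to begin with. There is no doubt whatever about that."*

**Abstract.** Ordinary memory returns the last value written to an address, while write-once memory cannot forget the first. Irani, Naor, and Rubinfeld (1992) asked how much time this costs a random-access machine with little rewritable storage. The best general simulation we know of has slowdown $O(\log n/\log\log n)$. We show that the optimal on-line slowdown is $\Theta(\log\log n)$. Our simulation is deterministic, meets the bound on every operation, and uses a constant number of rewritable registers. The lower bound allows randomization, amortization, and $n^\alpha$ rewritable words for any $\alpha<1$. More generally, if each word may change $r$ times, the optimal slowdown is $\Theta(\log(2+\log_{r+1}n))$.

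## 1 Introduction

Many kinds of storage cannot be freely overwritten. Examples include optical media (Rivest and Shamir, 1982; Vitter, 1985), single-assignment arrays (Arvind et al., 1989), and append-only logs. Irani et al. (1992) modeled such storage by a random-access machine (RAM) with a small ordinary memory and polynomially many bits that can be set but never reset. Their subtitle asks whether pen is really much worse than pencil. They obtained constant slowdown for special classes of algorithms, such as oblivious ones, and slowdown $O(\log n/\log\log n)$ in general. To our knowledge, the optimal cost of a general simulation has remained open. Appendix A reviews related work.

We approach this question through an idea from the theory of transformers. Jerad et al. (2025) show that attending to the *leftmost* match is weaker than attending to the *rightmost* one. First occurrences are never displaced, so the state of a leftmost model moves through a partial order and changes only boundedly often. In particular, such a model cannot recover the most recent write in the flip-flop language of Liu et al. (2023).

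A write-once word has the same property, and simulating a RAM is a flip-flop task with many addresses. We determine how many lookups of first writes it takes to find a last write. For the upper bound, we record first occurrences in a hierarchy of time intervals. For the lower bound, we use the fact that a word that rarely changes has a short history. The two bounds match, which settles the question for on-line simulation.

## 2 Memory Idealization

This section fixes the machine model. Logarithms are base two.

**Logarithmic words.** The parameter $n$ bounds the running time, addresses, and values of the simulated computation. The simulator has words of $w=\Theta(\log n)$ bits, with a sufficiently large constant. Addition, subtraction, comparison, shifts, Boolean operations, and memory accesses take unit time.

**Small scratch memory.** The simulator has $s$ freely rewritable words, including its registers.

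**Bounded endurance.** Its **main memory** has polynomially many words, initially blank. The memory has **endurance** $r$ if no word may change more than $r$ times. We assume $1\le r\le n$, and call the case $r=1$ **single assignment**.

**Pen memory.** In the model of Irani et al., bits change only from 0 to 1. Such a memory has endurance $w$. It can also implement single assignment, with the all-zero word as blank and a marker bit on stored values.

**On-line operation.** Each operation must be completed before the next is revealed.

| Main memory | Changes per word | Earlier upper bound | Optimal slowdown |
|---|---|---|---|
| Single assignment | $1$ | $O(\log n)$, by binary search | $\Theta(\log\log n)$ |
| Pen | at most $w$ | $O(\log n/\log\log n)$ | $\Theta(\log\log n)$ |
| Endurance $r$ | at most $r$ | | $\Theta(\log(2+\log_{r+1}n))$ |

*Table 1: The cost of simulating rewritable memory. The last column follows from Theorems 4 and 6.*

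## 3 The First of the Writes, the Last of the Writes

We first describe the results informally.

### 3.1 Separation

Consider a deterministic read procedure that is given only an address $x$ and makes $q$ probes into single-assignment memory. Over the whole computation, its first probe sees at most two things: a blank, and later one fixed value. By induction, the procedure has at most $2^q$ outcomes. Telling $n$ versions of $x$ apart in this way requires $\log n$ probes, which is the cost of binary search in a list of versions.

A simulator can escape this argument, because its scratch memory can hold a clock. One restriction remains, however: the entire history of a main-memory word is short. Storing these histories lets us rerun a read at an earlier moment. A fast simulator therefore quickly answers questions of the form "what was the last write to $x$ before time $\tau$?" This is predecessor search, whose complexity is known.

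**Theorem 1 (Informal).** *Pen memory cannot simulate rewritable memory on-line with slowdown $o(\log\log n)$.*

### 3.2 Characterization

A clock also suffices to attain this bound. We keep the write times of each address in a van Emde Boas tree. Such a tree normally stores a minimum and a maximum at each node. Times arrive in increasing order, so the minimum is a first occurrence and is written once. The maximum changes with every insertion, so we cannot maintain it.

Two observations replace it:

1. The maximum of a *recent* time interval need not be stored, because the clock tells us which subtree to search.
2. The maximum of an *old* time interval is final, so it can be computed in the background and written once.

We arrange for each insertion to create at most one background job, and we show that four jobs per operation meet all deadlines.

**Theorem 2 (Informal).** *Single-assignment memory and a constant number of registers simulate rewritable memory with worst-case slowdown $O(\log\log n)$.*

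### 3.3 Implications

Every polynomial-time word-RAM algorithm runs on write-once memory with a doubly logarithmic slowdown, whatever its access pattern. Setting the bits of a word separately saves at most a constant factor in the general simulation. The same is true of enlarging the scratch memory from $O(1)$ to $n^{0.99}$ words. Constant slowdown is possible exactly when the endurance is $n^{\Omega(1)}$.

## 4 Arrays and Predecessors

The **array problem** is to serve, on-line, at most $n$ operations $\mathrm{write}(x,v)$ and $\mathrm{read}(x)$, where $0\le x,v<n$. A read returns the value most recently written to $x$, or $\bot$ if there is none.

An ordinary RAM solves this problem in constant time per operation. Conversely, any solution can serve all memory accesses of a RAM program. The cost per operation of the array problem is thus the slowdown of on-line simulation. We write

$$\lambda(n,r)=\log\Big(2+\frac{\log n}{\log(r+1)}\Big).$$

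In **static predecessor search**, a set $Y$ of integers is stored in a table. A query $y$ asks for the largest element of $Y$ that is at most $y$, if one exists. In the cell-probe model, only accesses to the table are charged. We use the following published result.

**Theorem 3 (Pătraşcu and Thorup, 2006, 2007).** *Fix $\varepsilon>0$. Suppose every set of $m$ keys of $\kappa$ bits, where $(1+\varepsilon)\log m\le\kappa\le3\log m$, is stored in $S\ge m$ cells of $W\ge\kappa$ bits. A randomized algorithm that answers each predecessor query with error probability at most $1/4$ needs*

$$\Omega\Big(\log\frac{\log m}{\log(SW/m)}\Big)$$

*probes in the worst case.*

This is their general trade-off specialized to keys of logarithmic length. The 2006 paper treats deterministic queries, and the 2007 paper extends the bound to constant error probability.

## 5 First Writes Can Find the Last Write

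**Theorem 4.** *The array problem has a deterministic solution with endurance $r$, $O(1)$ scratch words, and worst-case time $O(\lambda(n,r))$ per operation. Its first $T$ operations write to $O(T)$ main-memory words.*

We give the construction here and verify it in Appendix B. Number the operations $t=0,1,\dots$, and keep the current **time** $t$ in a register. Let $g$ be the largest power of two with $2^g\le r+1$. Let $\delta\ge1$ be least such that $\ell=g2^\delta$ is at least $\log n$. Then $\delta=\Theta(\lambda(n,r))$ and $\ell=O(\log n)$. For single assignment, $g=1$.

### 5.1 A Tree of First Occurrences

Each address $x$ has a tree of depth $\delta$ with root $(x,0,\ell,0)$. The possible **keys** of a node $u=(x,a,h,p)$ are the $2^h$ integers $k$ with $\lfloor k/2^h\rfloor=p$. Key $k$ stands for the time interval $[k2^a,(k+1)2^a)$. The node has **index** $p$, **level** $\sigma=a+h$, and **span** $[p2^\sigma,(p+1)2^\sigma)$.

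If $h=g$, the node is a leaf. Otherwise, its children are

- the **summary** $(x,a+h/2,h/2,p)$, and
- the **clusters** $(x,a,h/2,j)$, for $p2^{h/2}\le j<(p+1)2^{h/2}$.

At every node, $h$ divides $a$. A non-root node is a summary exactly when $a/h$ is odd. A node's name therefore determines its parent, and distinct nodes have distinct names. All levels lie in $\{g,2g,\dots,\ell\}$.

Each node owns three words, $\mathsf{first}$, $\mathsf{second}$, and $\mathsf{last}$. It is **empty** if $\mathsf{first}$ is blank.

**Insert$(u,k)$.**

1. If $\mathsf{first}(u)$ is blank, set it to $k$ and stop.
2. If $\mathsf{second}(u)$ is blank, set it to $k$, issue a **job** for $u$, and stop.
3. If $u$ is a leaf, overwrite $\mathsf{second}(u)$ with $k$ and stop.
4. Let $v$ be the cluster of index $j=\lfloor k/2^{h/2}\rfloor$. If $v$ is nonempty, call Insert$(v,k)$. Otherwise, set $\mathsf{first}(v)$ to $k$ and insert $j$ into the summary of $u$.

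Step 3 is never reached when $g=1$, since a leaf then has only two possible keys.

**Max$(u)$**, for a nonempty node $u$ at time $t$.

1. If $\mathsf{second}(u)$ is blank, return $\mathsf{first}(u)$.
2. If $u$ is a leaf or its summary is empty, return $\mathsf{second}(u)$.
3. Let $j=\min\{\lfloor t/2^{a+h/2}\rfloor,\ (p+1)2^{h/2}-1\}$. If $u$ has a nonempty cluster of index $j$ or $j-1$, return Max of that cluster, preferring $j$.
4. Otherwise, let $j'$ be Max of the summary, and let $v$ be the cluster of index $j'$. Return $\mathsf{first}(v)$ if $\mathsf{second}(v)$ is blank, and $\mathsf{last}(v)$ otherwise.

### 5.2 Scheduling the Jobs

Executing the job for $u$ sets $\mathsf{last}(u)$ to Max$(u)$. Jobs for nodes of level $\sigma$ and index $p$, over all addresses, are collected in a list $J(\sigma,p)$. This list is **released** at time

$$(2p+3)\,2^{\sigma-1},$$

the midpoint of the interval that follows their span. A positive integer is an odd number times a power of two in only one way, so at most one list is released at any time.

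After serving operation $t$, the simulator pushes the list released at time $t$ onto a stack, if that list is nonempty. It then executes four jobs, or fewer if the stack runs out. Each job is taken from the topmost list, and exhausted lists are removed.

### 5.3 Reads and Writes

The writes to an address are grouped into consecutive **blocks** of $\delta$ writes. A block that begins at time $t'$ stores its values in words $\mathsf{val}(t',0),\dots,\mathsf{val}(t',\delta-1)$. Only the starting times of blocks enter the tree.

Both operations first find the latest block of $x$ by calling Max on its root, unless the root is empty.

- A read returns the last nonblank value of that block, or $\bot$ if there is no block.
- A write fills the first blank word of that block. If the block is full or absent, it stores its value in $\mathsf{val}(t,0)$ and inserts $t$ into the root.

The written words are scattered over a polynomial address range. Hashing makes them contiguous.

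**Corollary 5.** *Given a bound $T\le n$ on the number of operations, random bits, and unit-time multiplication and division, $O(T)$ words of main memory suffice. The answers are always correct, and each operation takes expected time $O(\lambda(n,r))$.*

## 6 No Simulation Is Faster

For the lower bound, each operation may be an arbitrary adaptive procedure that sees its arguments, fresh random bits, and the words it accesses. All state between operations resides in scratch or main memory. We charge only for accesses to these two memories.

**Theorem 6.** *Fix $0<\alpha<1$. Consider a randomized solution to the array problem with endurance $r$ and at most $n^\alpha$ scratch words. Suppose that, on every fixed sequence of at most $n$ operations, each read is correct with probability at least $9/10$ and the expected total cost is at most $cn$, where $c\ge1$. Then $c=\Omega(\lambda(n,r))$, with a constant independent of $r$.*

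The proof, in Appendix C, must address two gaps in the sketch of §3.1. First, an amortized bound says nothing about a read that was never performed. We therefore insert real reads drawn from the query distribution, and later remove the dependence on that distribution by a minimax argument. Second, scratch words can have long histories. We therefore use only $n^{1-\alpha}$ checkpoints and copy the scratch memory at each.

Taking $r=1$ in Theorem 4 and $r=w$ in Theorem 6 gives our main result.

**Corollary 7.** *The optimal on-line slowdown of a RAM on pen memory is $\Theta(\log\log n)$. This holds for every scratch size between a sufficiently large constant and $n^\alpha$, for both worst-case and amortized time, and with or without randomization.*

## 7 Discussion and Conclusion

We have determined the cost of simulating rewritable memory on-line, up to constant factors, for every endurance.

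**Leftmost and rightmost lookup.** Consider an append-only log of key–value pairs of $O(\log n)$ bits. If a lookup returns the leftmost entry with a given key, the log is a single-assignment memory. If it returns the rightmost entry, the log is a rewritable memory. With a constant number of working registers, simulating the second kind of log by the first thus costs $\Theta(\log\log n)$ steps per operation. This is a quantitative counterpart of the separation of Jerad et al. (2025).

**Chain of thought.** Li et al. (2026) use rightmost hard attention to read memory when they simulate word RAMs with transformers. Theorem 4 suggests an alternative: first compile the program so that no address is written twice, at a cost of $O(\log\log n)$ per step. Lookups in main memory then have no ties to break. We leave the corresponding transformer construction to future work.

**The role of the clock.** By §3.1, reads that know only their address need $\log n$ probes into single-assignment memory. The lookup in §5.3 knows only its address and the time. One counter therefore gives an exponential improvement.

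## Limitations

The lower bound concerns on-line computation. It does not exhibit a function that takes longer to compute with a pen when the whole input is available in advance. It also relies on Theorem 3, which we cite rather than reprove. Our deterministic simulation needs a polynomial address range, as the model permits; we obtain a linear range only with randomization. The remarks on attention concern exact-match lookups and are not lower bounds for general transformers. Finally, the bounds attributed to Irani et al. (1992) are recalled rather than checked against the original, and no proof depends on them.

## A Related Work

**Write-once memory.** Rivest and Shamir (1982) study how many bits are needed to store successive values. Vitter (1985) studies how to present an optical disk as a rewritable one. The closest work to ours is Irani et al. (1992), who introduced the simulation problem for RAMs. They also observed that write-once computations are cheap to make persistent, which is the starting point of our lower bound.

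**Persistent arrays.** Dietz (1989) uses van Emde Boas trees on version stamps to obtain persistent arrays with doubly logarithmic access time. That structure itself lives in rewritable memory. The connection between persistent arrays and predecessor lower bounds appears in Demaine et al. (2010) and Straka (2013). Our reduction adds the treatment of amortization, large scratch memory, and general endurance.

**Borrowed tools.** The recursion into clusters and a summary is due to van Emde Boas (1977), and keeping the minimum out of the recursion is standard. Grouping values into blocks follows Willard (1983). For path copying, see Driscoll et al. (1989). The new parts of the upper bound are the replacement of maintained maxima by clock-guided search and delayed single writes, and the schedule for those writes.

**Pure functional programs.** Pippenger (1997) proves a logarithmic on-line gap between Lisp with and without mutation. Bird et al. (1997) show that lazy evaluation closes the gap on his example. Those models have no address arithmetic, which our simulation uses throughout.

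## B Proofs of the Upper Bound

Let $K(u)$ be the set of keys that $u$ has received so far. A key written directly to $\mathsf{first}(v)$ in step 4 of Insert counts as received by $v$.

**Lemma 8.** *The following hold between insertions.*

1. *A node $u=(x,a,h,p)$ receives a key at time $t$ only if $t$ lies in its span, and that key is $\lfloor t/2^a\rfloor$. Its keys arrive in strictly increasing order.*
2. *At a non-leaf, $\mathsf{first}$ and $\mathsf{second}$ hold the first two keys, as far as these exist. The clusters hold exactly the remaining keys. The summary holds exactly the indices of the nonempty clusters.*
3. *At a leaf, $\mathsf{first}$ holds the first key. If there are at least two keys, $\mathsf{second}$ holds the largest.*
4. *At most one job is issued at each time. Each node with at least two keys has had exactly one job, issued during its span, and other nodes have had none.*

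*Proof.* We prove the first claim by induction from the root. The root receives the current time, at most once per operation. A cluster receives a subsequence of its parent's keys, and only keys that are possible for it. A summary receives

$$\big\lfloor \lfloor t/2^a\rfloor/2^{h/2}\big\rfloor=\lfloor t/2^{a+h/2}\rfloor,$$

and only when the cluster of that index becomes nonempty. Its keys are therefore nondecreasing and never repeated. It has the same span as its parent.

The second and third claims follow from the steps of Insert and the increasing order of keys. For the fourth, an insertion follows a single chain of calls and stops as soon as it issues a job. It issues one exactly when a node receives its second key. ∎

**Lemma 9 (Deadlines).** *A job in $J(\sigma,p)$ is not executed before time $(p+1)2^\sigma$. If the computation reaches time $(p+2)2^\sigma$, the job has been executed at an earlier time.*

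*Proof.* Put $e=2^{\sigma-1}$, and let $\rho=(2p+3)e$ be the release time. The first claim holds because $\rho>(p+1)2^\sigma$. Note that $\rho+e=(p+2)2^\sigma$.

Suppose a job of the list remains after the $e$ time steps in $[\rho,\rho+e)$. Then $4e$ jobs were executed in those steps. Each came from $J(\sigma,p)$ or from a list above it on the stack, which was released at some time $\rho'\in(\rho,\rho+e)$.

Such a time $\rho'$ is not a multiple of $e$, so that list has a level $\sigma'<\sigma$. By Lemma 8, its jobs were issued before $\rho'$ and no earlier than

$$\rho'-3\cdot2^{\sigma'-1}>\rho-3e.$$

The jobs of $J(\sigma,p)$ were issued in $[\rho-3e,\rho-e)$. Counting the remaining job, at least $4e+1$ jobs were issued during the $4e$ time steps in $[\rho-3e,\rho+e)$. This contradicts Lemma 8(4). ∎

**Lemma 10.** *Every call Max$(u)$ returns $\max K(u)$. Once $\mathsf{last}(u)$ is written, it equals $\max K(u)$ at all later times.*

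*Proof.* We use induction on the time $t$ and, within one time step, on the height of $u$. Steps 1 and 2 of Max are correct by Lemma 8.

In the remaining cases some cluster is nonempty, and the largest key of $u$ lies in the nonempty cluster of largest index. By Lemma 8(1), that index is at most the number $j$ computed in step 3. Step 3 is therefore correct by induction on height.

In step 4, induction on height shows that $j'$ is the largest index of a nonempty cluster. Since step 3 did not apply, $j'\le j-2$. If the cluster $v$ has one key, that key is $\mathsf{first}(v)$. Otherwise, a job was issued for $v$. The level of $v$ is $\sigma=a+h/2$, and

$$t\ge j2^\sigma\ge(j'+2)2^\sigma.$$

By Lemma 9, that job was executed before time $t$. By induction on time, $\mathsf{last}(v)=\max K(v)$.

Finally, a job for $u$ executed at time $t$ stores the correct current maximum. By Lemma 9, the span of $u$ has ended, so $K(u)$ never changes again. ∎

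**Proof of Theorem 4.** By Lemma 10, each operation finds the latest block of its address. The answers are therefore correct. It remains to account for the resources.

*Addresses.* The address of a node field is the concatenation of a tag, the node's name, and the field name. The words $\mathsf{val}(t,i)$ are addressed similarly. These addresses have $O(\log n)$ bits and take constant time to compute. A separate region holds immutable records, allocated consecutively using one register. No main memory needs initialization.

*Insert and Max.* Each makes at most one recursive call per node, so each takes $O(\delta)$ time. Insert is tail-recursive.

Max also needs no stack. Suppose a call at a non-root node with parameters $(a,h)$ returns $k$.

- If $a/h$ is even, the node is a cluster. Its parent has parameters $(a,2h)$ and also returns $k$.
- If $a/h$ is odd, the node is a summary. Its parent has parameters $(a-h,2h)$ and completes step 4 using the cluster $(x,a-h,h,k)$.

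Thus Max uses $O(1)$ registers and writes nothing to main memory.

*Unreleased lists.* Job lists are immutable linked lists. The list $J(\sigma,p)$ receives no job before time $p2^\sigma$ and is released before time $(p+2)2^\sigma$. The heads of unreleased lists therefore fit in a table indexed by $(\sigma,\ p\bmod2)$, which has $2^{\delta+1}$ entries.

We store this table as a binary tree of depth $\delta+1$. Null pointers represent empty subtrees, and a register points to the root. Reading an entry takes $O(\delta)$ time. To change an entry, we copy its path into $O(\delta)$ fresh words. An entry is changed only when a job is issued or a nonempty list is released.

*Releases and the stack.* At time $t>0$, binary search over the $2^\delta$ levels finds the largest level $\sigma$, if any, for which $2^{\sigma-1}$ divides $t$. A list is released exactly when the quotient is odd and at least 3, and the quotient determines $p$. This takes $O(\delta)$ time.

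The stack is an immutable linked list of job lists, with its top in a register. Pushing a list or removing a job takes constant time and $O(1)$ fresh words. Executing four jobs takes $O(\delta)$ time. Hence every operation takes time $O(\delta)=O(\lambda(n,r))$.

*Endurance.* The field $\mathsf{second}$ of a leaf is written at most $2^g-1\le r$ times. Every other main-memory word is written at most once.

*Space.* Consider the first $T$ operations. Values and insertions into empty roots use $O(T)$ words. Every other insertion follows a distinct full block, so there are at most $T/\delta$ of them. Each writes $O(\delta)$ words and issues at most one job. A job accounts for at most two path copies and $O(1)$ further words. The total is $O(T)$. ∎

**Proof of Corollary 5.** Store the $O(T)$ written words in a linear-probing hash table of load at most $1/2$, keyed by their addresses. A slot consists of an address word, written once, and a data word, written at most $r$ times. An unsuccessful search represents a blank word. Entries are never moved or deleted.

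A 5-independent hash function fits in $O(1)$ registers and gives constant expected time per search or insertion (Pagh et al., 2009). This bound applies because the sequence of simulated accesses does not depend on the hash function. ∎

## C Proof of the Lower Bound

Fix a simulator as in Theorem 6, and let $n$ be large. We may assume $c\le\log n$, since otherwise the conclusion already holds. Put

$$m=\lfloor n/4\rfloor,\qquad b=\lfloor(1-\alpha)\log n\rfloor,\qquad B=2^b,\qquad \kappa=\lfloor\log n\rfloor+b.$$

The key length $\kappa$ satisfies the hypothesis of Theorem 3 with $\varepsilon=(1-\alpha)/2$. We write each $\kappa$-bit integer as $xB+\tau$, where $0\le x<n$ and $0\le\tau<B$.

**Lemma 11.** *There are parameters $S_0=O(cn)$ and $W=O(r\log n)$, and a randomized query algorithm making $O(c)$ probes, with the following property. For every set $Y$ of $m$ keys and every distribution $\mu$ on queries, some table of $S_0$ cells of $W$ bits makes the algorithm answer a predecessor query drawn from $\mu$ with error probability at most $1/5$. The algorithm does not depend on $Y$ or $\mu$.*

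*Proof.* Let $\mu_\tau$ be the probability that a query has low part $\tau$, and let $k_\tau=\lceil m\mu_\tau\rceil$.

*The operation sequence.* Run the simulator through phases $\tau=0,\dots,B-1$. Phase $\tau$ first performs $\mathrm{write}(x,\tau)$ for every $x$ with $xB+\tau\in Y$. It then performs $k_\tau$ reads. Their addresses are the high parts of independent queries drawn from $\mu$, conditioned on having low part $\tau$. In total there are at most $2m+B\le n$ operations.

After the writes of phase $\tau$, the correct answer to $\mathrm{read}(x)$ is the largest $\tau'\le\tau$ with $xB+\tau'\in Y$. If it exists, then $xB+\tau'$ is the predecessor of $xB+\tau$. Otherwise, the predecessor is the largest element of $Y$ below $xB$, if there is one.

*Checkpoints.* If $k_\tau>0$, choose one of the reads of phase $\tau$ uniformly and independently. Checkpoint $\tau$ is the moment just before that read. If $k_\tau=0$, it is the end of the phase.

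*The table.* We store three things.

1. For each $x$, the largest element of $Y$ below $xB$, or a mark that there is none. This takes at most $n$ cells.
2. A copy of the scratch memory at each checkpoint. This takes at most $Bn^\alpha\le n$ cells.
3. The history of every main-memory word that changes during the run.

A history lists the word's changes in order. Each change is recorded as the new value together with the number of checkpoints that precede it. There are at most $r$ changes, so a history fits in one cell of $W=O(r\log n)$ bits. That cell determines the word's content at every checkpoint. We take $W\ge\kappa$.

We index the histories by address in a static dictionary with linear space and $O(1)$ worst-case probes (Fredman et al., 1984). If more than $20cn$ words change, we call the run **oversized** and store an empty dictionary instead. In either case the table fits in $S_0=O(cn)$ cells, where we take $S_0\ge m$.

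*The query algorithm.* On query $xB+\tau$, run the simulator's procedure for $\mathrm{read}(x)$ from checkpoint $\tau$, with fresh random bits. Fetch scratch words from the copy and main-memory words from their histories. An address absent from the dictionary is blank. Any writes made by the procedure are remembered locally, which is free in the cell-probe model.

Abort if the procedure needs more than $100c$ accesses. Otherwise, convert its answer into a predecessor as described above. This takes $O(c)$ probes.

*The error probability.* First consider rerunning the read from the true checkpoint state, with no limit on accesses. Condition on the query having low part $\tau$, and on checkpoint $\tau$ preceding the $i$th read of its phase. The address of that actual read is independent of the state before it, and has the same distribution as the query's high part. The rerun therefore has the same expected cost and error probability as that actual read.

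Let $C_{\tau,i}$ be the cost of the actual read. The expected cost of the rerun is

$$\sum_{\tau:\,k_\tau>0}\frac{\mu_\tau}{k_\tau}\sum_{i=1}^{k_\tau}\mathbb E\,C_{\tau,i}\ \le\ \frac1m\sum_{\tau,i}\mathbb E\,C_{\tau,i}\ \le\ \frac{cn}{m}\ \le\ 5c.$$

By Markov's inequality, it exceeds $100c$ accesses with probability at most $1/20$. Its error probability is an average of the error probabilities of actual reads, and so is at most $1/10$. The number of changed words is at most the total cost, so the run is oversized with probability at most $1/20$.

Outside these three events, the query algorithm is correct. Its error probability, averaged over the random table, is thus at most $1/5$. Some fixed table achieves this bound. ∎

The next step removes the dependence on $\mu$. It uses the sampling argument of Newman (1991).

**Lemma 12.** *Every set $Y$ of $m$ keys can be stored in $S=O(cn\log n)$ cells of $W$ bits so that each predecessor query is answered with $O(c)$ probes and error probability at most $1/4$.*

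*Proof.* Fix $Y$. Consider the zero-sum game in which one player chooses a table that can arise for $Y$ in Lemma 11, and the other chooses a query. The payoff is the error probability of the query algorithm. Both players have finitely many choices. By Lemma 11 and the minimax theorem, some distribution on tables has expected error at most $1/5$ on every query.

Draw $N=\lceil500\ln n\rceil$ tables independently from this distribution. For a fixed query, Hoeffding's inequality shows that their average error exceeds $1/4$ with probability at most $e^{-N/200}<n^{-2}$. There are at most $2^\kappa\le n^2$ queries. Hence some choice of $N$ tables has average error at most $1/4$ on all of them.

Store these tables side by side. The query algorithm chooses one uniformly and proceeds as in Lemma 11. ∎

**Proof of Theorem 6.** For the structure of Lemma 12, the assumption $c\le\log n$ gives

$$\log(SW/m)=O\big(\log(r+1)+\log\log n\big).$$

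Theorem 3, together with $c\ge1$, now yields

$$c=\Omega\left(\log\Big(2+\frac{\log n}{\log(r+1)+\log\log n}\Big)\right).$$

If $r+1\ge\log n$, the denominator is at most $2\log(r+1)$, so the bound is $\Omega(\lambda(n,r))$. Otherwise, the denominator is at most $2\log\log n$, so the bound is $\Omega(\log\log n)$. This is again $\Omega(\lambda(n,r))$, because $\lambda(n,r)\le\log(2+\log n)$. ∎
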